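# Non-Uniform Multiclass Learning Between Bandit Feedback and Full Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-uniform multiclass learning when the learner is told whether its prediction was correct and also receives an arbitrary hint about the label. Hanneke, Shaeiri, and Wang characterized learnability at the two extremes, bandit feedback and full supervision, and asked about other forms of feedback. We make two contributions. (1) We characterize learnability under *every* feedback rule between these extremes, in both the PAC and adversarial online models. The effective number of labels is replaced by a parameter we call *depth*: the number of noiseless rounds needed to recover a single label, in hindsight, with probability bounded away from zero. (2) We determine the worst-case exponents. At depth $m$, the regret exponent is $m/(m+1)$ and the excess-error exponent is $-1/(m+1)$. If a class has pieces of different depths, regret exponents $(\beta_m)$ can be guaranteed simultaneously if and only if $\beta_j\ge m(1-\beta_m)$ for all $j,m$. In the PAC model, adapting to the depth does not affect the exponent.

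## 1 Introduction

A non-uniform guarantee may depend on the hypothesis with which the learner is compared, but not on the data. Since Benedek and Itai [1988], such guarantees have been described by covering the class with countably many simple pieces. What counts as simple depends on the feedback.

Hanneke, Shaeiri, and Wang [2025c], henceforth HSW, settled two cases for multiclass learning. Under full supervision, the pieces need finite Littlestone dimension in the online model and finite DS dimension in the PAC model. Under bandit feedback, they must also have a finite effective label space.

Many kinds of feedback lie in between. A teacher may say that a guess is too large, report its distance from the answer, or disclose one field of a structured label. Such hints can make infinitely many labels manageable even though no single hint identifies a label. HSW close by proposing the study of other feedback, which leads to our question:

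> *Given any feedback rule between bandit feedback and full supervision, which classes are non-uniformly learnable, and at what rates?*

Our answer rests on a very weak task. A *probe* plays $m$ rounds labeled by an unknown hypothesis, picks one of those rounds, and guesses its label. The *depth* of a class is the least $m$ for which some probe succeeds with probability bounded away from zero. A probe need not predict future labels, tolerate noise, or know when it has succeeded. Nevertheless, it supplies everything that is needed beyond learnability under full supervision.

Our contributions are as follows.

- We characterize non-uniform learnability under every such rule, in the PAC model (Section 4) and the online model (Section 5). The PAC and agnostic online characterizations of HSW are special cases.
- We prove upper bounds in terms of depth, with no dependence on the number of labels or hints.
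- We construct one class of Littlestone dimension one on which all the exponents, and all trade-offs between them, are optimal (Appendix C).

### 1.1 Overview of the Main Results

Fix a countable label space $\mathcal Y$ and a feedback rule $\phi$. Hints may be random and may depend on the instance, the prediction, and the label. Formal definitions appear in Section 3.

#### 1.1.1 Non-Uniform Multiclass Online Learning

Let $\mathrm{Reg}(h,T)$ be a learner's worst-case expected regret against $h$. Let $M(h,T)$ be its worst-case expected number of mistakes when $h$ supplies the labels.

**Theorem 1.1.** *For every $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and every $\phi$, the following are equivalent.*

1. *$\mathcal H$ is a countable union of classes with finite Littlestone dimension and finite depth.*
2. *Some learner has $\mathrm{Reg}(h,T)=o(T)$ for every $h\in\mathcal H$.*
3. *Some learner has $M(h,T)=o(T)$ for every $h\in\mathcal H$.*
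4. *$\mathcal H$ is a countable union of Littlestone classes, and some learner has, for every $h\in\mathcal H$, a horizon $T$ with $M(h,T)<T$.*

The last item gives a strong converse. If a class is learnable under full supervision but not under $\phi$, then every learner has a single target $h$ with $M(h,T)=T$ for all $T$.

**Theorem 1.2.** *Let $\mathcal H=\bigcup_{k\ge1}\mathcal H_k$, where $\mathcal H_k$ has Littlestone dimension $L_k<\infty$ and an $m_k$-round probe with success probability at least $c_k>0$. For every $\alpha\in[1/2,1]$, there is a learner such that, for all $k$, $h\in\mathcal H_k$, and $T$,*
$$
\mathrm{Reg}(h,T)\le C\,\frac{k^2m_k^2(L_k+\ln 2k)}{c_k}\;T^{\max\{\alpha,\,1-\alpha/m_k\}}\ln 2T,
$$
*where $C$ is an absolute constant.*

If all depths are at most $m$, the choice $\alpha=m/(m+1)$ gives regret $O_h(T^{m/(m+1)}\log T)$. Under bandit feedback we can take $m=1$ and obtain $O_h(\sqrt T\log T)$, compared with the $O_h(\sqrt T\log^{5/2}T)$ stated by HSW.

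The proof has two steps. First, probes run on random rounds produce finitely many experts, one of which nearly matches $h$. Second, we compete with these experts. They may advise too many labels for uniform exploration, so we explore according to a simulation of the probe.

#### 1.1.2 Non-Uniform Multiclass PAC Learning

The *i.i.d. depth* is defined by requiring the probe to succeed only on i.i.d. instances.

**Theorem 1.3.** *For every $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and every $\phi$, the following are equivalent.*

1. *$\mathcal H$ is a countable union of classes with finite DS dimension and finite i.i.d. depth.*
2. *$\mathcal H$ is agnostic non-uniform PAC learnable under $\phi$.*
3. *$\mathcal H$ is realizable non-uniform PAC learnable under $\phi$.*

*Moreover, given such a union, one learner has expected excess error $O_h(n^{-1/(m+1)}\log^3 n)$ against every $h$ in a piece of i.i.d. depth $m$, simultaneously for all $m$.*

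#### 1.1.3 Examples

Under full supervision every class has depth one, so Theorems 1.1 and 1.3 contain Theorems E.2 and D.3 of HSW. The next result recovers their Theorems 1.2 and 1.3. Call $\phi$ *bounded* if there is $s<\infty$ such that, for each instance and prediction, at most $s$ hints are possible over all true labels.

**Proposition 1.4.** *If $\phi$ is bounded, then finite depth, finite i.i.d. depth, and finite effective label space are equivalent. Hence the non-uniformly learnable classes are exactly those of bandit feedback. Conversely, for every unbounded deterministic rule that ignores the instance, some class is non-uniformly learnable under that rule but not under bandit feedback.*

Thus HSW's separation from full supervision persists for every bounded rule, such as higher/lower feedback. In the universal framework it disappears for all our rules, because the two extremes already coincide there [Hanneke et al., 2025a,b]. This answers the closing question of HSW affirmatively.

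Unbounded rules produce a hierarchy of rates.

**Theorem 1.5.** *There are a feedback rule and a class $\mathcal T=\bigcup_{m\ge1}\mathcal T_m$ of Littlestone dimension one, with $\mathcal T_m$ of depth at most $m$, such that the following hold for every $m$.*

1. *Every online learner has some $h\in\mathcal T_m$ with $\mathrm{Reg}(h,T)\ne o(T^{m/(m+1)})$.*
2. *If an online learner has $\mathrm{Reg}(h_0,T)=O(T^\alpha)$ for even one $h_0\in\mathcal T$, where $\alpha>0$, then some $h\in\mathcal T_m$ has $\mathrm{Reg}(h,T)\ne o(T^{1-\alpha/m})$.*
3. *Every PAC learner has some $h\in\mathcal T_m$ against which its worst-case expected excess error is not $o(n^{-1/(m+1)})$.*

Call $(\beta_m)\in[0,1]^{\mathbb N}$ *attainable* if, for every rule and every union as in Theorem 1.2, some learner has $\mathrm{Reg}(h,T)\le T^{\beta_{m_k}+o(1)}$ for each $k$ and $h\in\mathcal H_k$.

**Corollary 1.6.** *The sequence $(\beta_m)$ is attainable if and only if $\beta_j\ge m(1-\beta_m)$ for all $j,m\ge1$.*

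*Proof.* For necessity, apply Theorem 1.5(2) with $h_0\in\mathcal T_j$ and $\alpha\downarrow\beta_j$. For sufficiency, the case $j=m$ gives $\beta_m\ge1/2$. Apply Theorem 1.2 with $\alpha=\inf_j\beta_j$. ∎

## 2 Related Work

**Non-Uniform Learning.** HSW is the closest work. It builds on the binary results of Benedek and Itai [1988] and Lu [2024]. From these papers we take the device of grouping hypotheses by their guarantees. Our examples develop HSW's class whose instances are lists of real numbers.

**Multiclass Learning.** Uniform learnability under full supervision was characterized by Brukhim et al. [2022] and Hanneke et al. [2023], and the optimal regret is due to Ashkezari and Ben-David [2026]. For bandit feedback, see Daniely et al. [2011], Raman et al. [2024], and the recent PAC bounds of Erez et al. [2026] and Hanneke et al. [2026]. Building experts from subsequences follows Ben-David et al. [2009] and Hanneke et al. [2023].

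**Other Feedback.** Van der Hoeven et al. [2021] treat classification with feedback graphs, and Hutton et al. [2026] study PAC sample complexity under a prescribed query family. Lattimore [2022] showed that partial monitoring with infinitely many outcomes admits a continuum of regret exponents. Hanneke and Wang [2025] characterize stochastic bandit learnability through the success probability of a blind guess. Depth is similar in spirit, but allows interaction across different instances.

**Exploration and Adaptation.** Our aggregation uses exploration by optimization [Lattimore and Szepesvári, 2020] and its connection with the decision-estimation coefficient [Foster et al., 2021, 2022]. The sampling formula is the smoothed inverse-gap weighting of Zhu and Mineiro [2022]. Our addition is to build its base measure from a simulated probe and to bound the resulting coefficient by the depth. Trade-offs between regret guarantees appear in Lattimore [2015] and Marinov and Zimmert [2021]. Hadiji [2019] found a frontier of the same shape as ours for Hölder bandits.

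## 3 Notations, Definitions, and Preliminaries

Let $\mathcal X$ be nonempty, and let $\mathcal Y$ and the hint space $\Sigma$ be countable. Write $\mathcal H(x)=\{h(x):h\in\mathcal H\}$. The effective label space is finite if $\sup_x|\mathcal H(x)|<\infty$. Pieces of a union are always taken to be nonempty.

A *feedback rule* $\phi$, known to the learner, assigns a distribution $\phi(x,q,y)$ on $\Sigma$ to each instance $x$, prediction $q$, and label $y$. In a round, the learner sees $x$, predicts $q$, and receives the *observation* $(\mathbb I[q\ne y],\sigma)$, where $\sigma\sim\phi(x,q,y)$ is drawn afresh. A constant hint gives bandit feedback, and $\sigma=y$ gives full supervision.

**PAC Learning.** The learner plays $n$ rounds on i.i.d. examples from $\mathcal D$ and outputs $\hat f:\mathcal X\to\mathcal Y$. Let $\mathrm{err}(f)=\Pr_{\mathcal D}[f(x)\ne y]$. To avoid measurability questions, we take data distributions to be countably supported. The proofs apply to general distributions whenever the maps they construct are measurable.

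**Definition 3.1.** $\mathcal H$ is *agnostic non-uniform PAC learnable* if some learner satisfies
$$
\sup_{\mathcal D}\big(\mathbb E\,\mathrm{err}(\hat f)-\mathrm{err}(h)\big)\to0\qquad\text{for every }h\in\mathcal H.
$$
In the *realizable* version, the supremum is restricted to $\mathrm{err}(h)=0$.

The usual $(\epsilon,\delta)$ definition with comparator $h$ clearly implies this one. For the converse, train $\lfloor n^{1/3}\rfloor$ independent copies on equal shares of half the sample, test each on its share of the other half, and return the best. Once the expected excess error is at most $\epsilon$, Markov's inequality gives each copy probability at least $\epsilon/(1+2\epsilon)$ of having excess error at most $2\epsilon$. By Hoeffding's inequality, all tests are $\epsilon$-accurate with probability tending to one.

**Online Learning.** As in HSW, the sequence is fixed in advance and the learner is not told the horizon.

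**Definition 3.2.** For a learner with predictions $q_t$, let
$$
\mathrm{Reg}(h,T)=\sup_{(x_t,y_t)_{t\le T}}\mathbb E\sum_{t\le T}\big(\mathbb I[q_t\ne y_t]-\mathbb I[h(x_t)\ne y_t]\big).
$$
Let $M(h,T)$ be the same supremum restricted to $y_t=h(x_t)$.

**Depth.** An *$m$-probe* is a randomized procedure that plays $m$ rounds, on instances $x_1,\dots,x_m$, and then outputs a *candidate* $(x_i,z)$ with $i\le m$ and $z\in\mathcal Y$. When the labels come from $h$, it succeeds if $z=h(x_i)$.

**Definition 3.3.** A probe is *$c$-successful* for $\mathcal H$ if it succeeds with probability at least $c$ for every $h\in\mathcal H$ and every fixed instance sequence. The *depth* of $\mathcal H$ is the least $m\ge1$ admitting a $c$-successful $m$-probe for some $c>0$, or $\infty$ if there is none. The *i.i.d. depth* is defined in the same way with i.i.d. instances, where one probe and one $c$ must work for all distributions.

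Either kind of probe is $c$-successful on constant sequences $x,\dots,x$. Our main tool, proved in Appendix B, needs only this.

**Lemma 3.4 (Aggregation).** *Consider finitely many classes $\mathcal H_k$, each with an $m_k$-probe that is $c_k$-successful on constant sequences. Fix $\pi_k>0$ with $\sum_k\pi_k\le1$, and $0<\epsilon\le\delta_k\le1$. Put*
$$
\gamma_k=\frac{66\,m_k^2}{\pi_kc_k\,\epsilon\,\delta_k^{m_k-1}}.
$$
*Let $w$ be a positive probability vector on a finite set $E$ of experts. Each expert $e$ has a level $k(e)$ and, before the prediction in round $t$, advises a label $a_{t,e}\in\mathcal H_{k(e)}(x_t)$.*

*Given $T$, there is a learner such that, on every fixed sequence of at most $T$ instances, labels, and advice vectors, its expected regret against each expert $e$ of level $k$ is at most*
$$
3\delta_kT+\gamma_k\ln\frac1{w(e)}+1.
$$

To *project* a predictor onto $\mathcal H_k$ means to replace each value outside $\mathcal H_k(x)$ by the value of a fixed member of $\mathcal H_k$. This preserves its agreements with every $h\in\mathcal H_k$. In Sections 4 and 5 we set $\pi_k=1/(k(k+1))$. Standard dimensions are recalled in Appendix A.

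## 4 PAC Learning

We use the following compression theorem.

**Theorem 4.1** (Brukhim et al. [2022]). *If $\mathcal H$ has finite DS dimension, there is $a<\infty$ with the following property. For every $B$, there is a map $\mathrm{Rec}$ from labeled sequences to predictors such that each realizable sample of size at most $B$ is classified correctly by $\mathrm{Rec}(S')$, for some sequence $S'$ of at most $a\ln^2(B+2)$ of its elements.*

*Proof of Theorem 1.3.* The implication (2)⇒(3) is immediate.

**(3)⇒(1).** Let $\mathcal H_n$ consist of the hypotheses for which the learner's worst-case realizable expected error after $n$ rounds is at most $1/5$. These classes cover $\mathcal H$. Running the learner and outputting $(x_{n+1},\hat f(x_{n+1}))$ shows that $\mathcal H_n$ has i.i.d. depth at most $n+1$.

Suppose $\mathcal H_n$ contains a pseudo-cube on $2n$ points. Draw the target uniformly from the pseudo-cube and the instances uniformly from these points. The test point is unseen with probability at least $1/2$. In that case, even given the labels of all other points, its label is uniform on at least two values. The expected error is therefore at least $1/4$, a contradiction. So $\mathcal H_n$ has finite DS dimension.

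**(1)⇒(2), with the rate.** Let $\mathcal H=\bigcup_k\mathcal H_k$ and $n_k=\lfloor\pi_kn/3\rfloor$. Give each $k$ with $n_k\ge1$ three separate batches of $n_k$ rounds. We describe and analyze level $k$, whose probe has parameters $m,c$. Fix $h\in\mathcal H_k$ and $\mathcal D$. Implied constants may depend on the level, but not on $\mathcal D$.

*First batch.* Run the probe $B=\lfloor n_k/m\rfloor$ times. The candidates are i.i.d. with some law $\mathcal Q$. Let $r=\lceil a\ln^2(B+2)\rceil$. For every sequence of at most $r$ candidate indices, create an expert by applying $\mathrm{Rec}$ and projecting onto $\mathcal H_k$. There are $N\le(B+1)^r$ experts, so $\ln N=O(\log^3n)$.

For a predictor $f$, define
$$
U_f=\{(x,y):y=h(x)\ne f(x)\}.
$$
The candidates that agree with $h$ form a realizable sample. Hence some expert $f^*$ has no candidate in $U_{f^*}$.

For large $n$ we have $r\le B/2$, and each expert is independent of the candidates it does not use. A union bound gives $\Pr[\mathcal Q(U_{f^*})>u]\le Ne^{-uB/2}$. Integrating,
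$$
\mathbb E\,\mathcal Q(U_{f^*})\le 2(\ln N+1)/B.
$$

For each fixed $f$, we also have
$$
\mathcal Q(U_f)\ge c\,\mathcal D(U_f)^m.
$$
Indeed, all $m$ examples of a run fall in $U_f$ with probability $\mathcal D(U_f)^m$. Conditionally, they are i.i.d. and labeled by $h$, and a successful run outputs an element of $U_f$. Jensen's inequality now yields
$$
\mathbb E\,\mathrm{err}(f^*)-\mathrm{err}(h)\le\mathbb E\,\mathcal D(U_{f^*})=O\big((\log^3n/n)^{1/m}\big).
$$

*Second batch.* Apply Lemma 3.4 to these experts, with one level, uniform weights, and $\epsilon=\delta=n_k^{-1/(m+1)}$. Choose a round uniformly. Let $f_k(x)$ be the prediction that the learner would have made on $x$ in that round, with its random coins fixed. Since the examples are i.i.d., the expected error of $f_k$ equals the learner's expected average loss. Thus
$$
\mathbb E\,\mathrm{err}(f_k)\le\mathbb E\,\mathrm{err}(f^*)+O\big(n^{-1/(m+1)}\log^3n\big).
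$$

*Third batch.* Predict with $f_k$ and record its empirical error, using the correctness bits.

Finally, output the $f_k$ that minimizes empirical error plus $s_k=\sqrt{\ln(2n)/n_k}$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ every estimate is within its $s_k$ of the truth. Therefore
$$
\mathbb E\,\mathrm{err}(\hat f)\le\mathbb E\,\mathrm{err}(f_k)+2s_k+1/n.
$$
The last three displays prove the rate. ∎

## 5 Adversarial Online Learning

### 5.1 Agnostic Setting

*Proof of Theorem 1.2.* First suppose that $T$ is known. Set
$$
B=\lceil T^\alpha\rceil,\qquad \ell=\lfloor T/B\rfloor,\qquad \epsilon=T^{\alpha-1},\qquad \delta_k=T^{\max\{\alpha,\,1-\alpha/m_k\}-1}.
$$
Divide the rounds into $B$ blocks of length $\ell$, followed by fewer than $B$ leftover rounds.

**Algorithm 1.**

1. Independently for each block, select level $k\le T$ with probability $\pi_k/m_k$, and no level otherwise. If $k$ is selected and $m_k\le\ell$, run its probe on a uniformly random set of $m_k$ rounds of the block. Record the candidate.
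2. Keep an expert $(k,J)$ for each $k\le T$ and $J\subseteq[B]$ with $|J|\le L_k$. It feeds the candidates from completed blocks in $J$ to the Standard Optimal Algorithm (SOA) for $\mathcal H_k$. Its advice is the resulting prediction, projected onto $\mathcal H_k$.
3. On rounds not used by a probe, run the learner of Lemma 3.4 with weights $w(k,J)\ge\pi_k(B+1)^{-L_k}$.

Such weights exist because level $k$ has at most $(B+1)^{L_k}$ experts. The expected number of probe rounds is at most $B$.

Fix the sequence and $h\in\mathcal H_k$. The bound is trivial for $k>T$, so assume $k\le T$ and drop the subscript from $m_k,c_k,L_k,\pi_k,\delta_k$. Put $\beta=\max\{\alpha,1-\alpha/m\}$.

We define a random set $J^*$ block by block. Let $f_b$ be the projected SOA predictor trained on the candidates from $J^*\cap[b-1]$. Include $b$ in $J^*$ if its candidate $(x,z)$ exists and satisfies $z=h(x)\ne f_b(x)$. Every inclusion is a mistake of SOA on a sequence labeled by $h$, so $|J^*|\le L$.

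Let $u_b$ count the rounds $t$ of block $b$ with $y_t=h(x_t)\ne f_b(x_t)$. This set of rounds is determined before the block begins. If probe $k$ runs entirely inside it, then $b$ joins $J^*$ with probability at least $c$. Hence
$$
\Pr[b\in J^*\mid\text{earlier blocks}]\ge\frac{\pi c}{m}\left(\frac{(u_b-m)_+}{\ell}\right)^m.
$$
This also holds when $m>\ell$, since the right side is then zero. Sum over $b$, use $|J^*|\le L$, and apply Jensen's inequality:
$$
\mathbb E\sum_bu_b\le mB+T\left(\frac{Lm}{\pi cB}\right)^{1/m}\le mB+\frac{Lm}{\pi c}\,T^{1-\alpha/m}.\tag{1}
$$
On any subset of rounds, expert $(k,J^*)$ makes at most $B+\sum_bu_b$ more mistakes than $h$.

Condition on all the randomness of step 1, including its hints. The remaining rounds, their advice, and $J^*$ are then fixed, so Lemma 3.4 applies. The total expected regret is at most
$$
2B+\mathbb E\sum_bu_b+3\delta T+\frac{66m^2}{\pi c\,\epsilon\delta^{m-1}}\Big(\ln\frac1\pi+L\ln(B+1)\Big)+1.
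$$
We have $\delta T=T^\beta$. Since $m(1-\beta)\le\alpha$, we also have
$$
\frac1{\epsilon\delta^{m-1}}=T^{1-\alpha+(m-1)(1-\beta)}\le T^\beta.
$$
Together with (1), this proves the bound for known $T$.

The same bound holds on every prefix: completing the prefix with examples labeled by $h$ cannot decrease the regret against $h$. Now restart the algorithm on epochs of lengths $1,2,4,\dots$. Since $\beta\ge1/2$, summing over epochs changes only the absolute constant. ∎

### 5.2 Realizable Setting and Necessity

*Proof of Theorem 1.1.* Theorem 1.2 with $\alpha=1/2$ gives (1)⇒(2), and (2)⇒(3) is immediate.

Assume (3). The classes $\{h:M(h,n)\le n/4\}$ cover $\mathcal H$. The $n$-th class has Littlestone dimension less than $n$, because a uniformly random path in a shattered tree of height $n$ forces at least $n/2$ expected mistakes. This proves (4).

Assume (4). The classes $\mathcal H_{n,j}=\{h:M(h,n)\le n-1/j\}$ cover $\mathcal H$. Run the learner for $n$ rounds and output $(x_i,q_i)$ for a uniform $i\in[n]$. This probe is $1/(nj)$-successful for $\mathcal H_{n,j}$. Intersecting these classes with the Littlestone classes that cover $\mathcal H$ gives (1). ∎

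## 6 Conclusion, Discussion, and Future Directions

For every feedback rule that reveals correctness, non-uniform learning requires exactly two things: learnability under full supervision, and a countable cover by classes in which one label can be recovered with probability bounded away from zero. The number of rounds needed for that recovery determines the worst-case exponents.

Depth is defined by a game, and in general its infinitude cannot be witnessed by finite subclasses. Take the constant functions with labels in $\mathbb N$, and a hint that reveals the label exactly when the prediction exceeds it. Every finite subclass has a 1-probe that always succeeds. Yet the success probability of any fixed probe tends to zero as the label grows.

Several questions remain. Our exponents are optimal in the worst case at each depth, but a particular class and rule may admit faster rates. We have not optimized logarithmic factors or running time. Finally, our realizable online statement concerns sublinear mistakes. For bounded rules it is equivalent to a finite mistake bound for each hypothesis, by Proposition 1.4 and Theorem 1.1 of HSW. We do not characterize finite mistake bounds for unbounded rules.

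## A Combinatorial Complexity Parameters

A *Littlestone tree* is a complete binary tree whose internal nodes carry instances, with distinct labels on the two outgoing edges. It is shattered if each path agrees with some hypothesis. The *Littlestone dimension* $L$ is the supremum of the heights of shattered trees, and a *Littlestone class* has $L<\infty$. The deterministic algorithm SOA makes at most $L$ mistakes on every realizable, fully labeled sequence [Daniely et al., 2011]. We extend it arbitrarily to other sequences.

A *pseudo-cube* is a nonempty finite subset of $\mathcal Y^d$ in which every vector has, for every coordinate, a neighbor differing in exactly that coordinate. Coordinate projections of pseudo-cubes are pseudo-cubes. The *DS dimension* is the supremum of those $d$ for which the restriction of the class to some $d$ points contains a pseudo-cube. The *Natarajan dimension* is defined likewise, using products of two-element sets.

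Two known facts connect our statements with those of HSW.

- If the effective label space is finite, the DS dimension is finite exactly when the Natarajan dimension is [Daniely and Shalev-Shwartz, 2014]. One renames the labels at each instance to reduce to finite $\mathcal Y$.
- The bandit Littlestone dimension is finite exactly when the Littlestone dimension and the effective label space are both finite [Raman et al., 2024, Theorem 1].

## B Remaining Proofs

We prove Lemma 3.4. Until the last step, fix one round, with instance $x$ and advice $(a_e)_{e\in E}$. Write $\delta_e,\gamma_e$ for the parameters of level $k(e)$.

### B.1 Reduction to finitely many predictions and observations

When run at $x$ with constant label $a_e$, probe $k(e)$ outputs $a_e$ with probability at least $c_{k(e)}$. There are countably many transcripts and finitely many experts. So there are finite sets $Q\subseteq\mathcal Y$, containing all the advice, and $\Sigma_0\subseteq\Sigma$ with the following property. For every $e$, with probability at least $c_{k(e)}/2$, this run succeeds while using only predictions in $Q$ and hints in $\Sigma_0$.

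Merge all other hints into one symbol, keeping the correctness bit. Modify each probe so that, once it sees this symbol or would leave $Q$, it uses a fixed element of $Q$ for all further predictions and for its output. Predictions, outputs, and observations now range over finite sets. Each advised label is still recovered with probability at least $c_{k(e)}/2$.

### B.2 Exploration from a simulated probe

For a label distribution $P$, let $P^q$ be the law of the merged observation after predicting $q$. Write
$$
d^2(\mu,\mu')=\sum_o\big(\sqrt{\mu(o)}-\sqrt{\mu'(o)}\big)^2.
$$
The Hellinger distance $d$ is a metric, does not increase under processing, and satisfies $d^2\le\mathrm{KL}$. Because the observation includes the correctness bit, any two label distributions $P,R$ satisfy
$$
d^2(P^q,R^q)\ge\big(\sqrt{P(q)}-\sqrt{R(q)}\big)^2\ge\tfrac14\big(P(q)-R(q)\big)^2.\tag{2}
$$

**Lemma B.1.** *Run an $m$-probe at $x$ with i.i.d. labels. Let $\mu^P$ and $\mu^R$ be the laws of its output label under $P$ and $R$. Let $\mu_j$ be the law of its $j$-th prediction under $R$. Then*
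$$
d^2(\mu^P,\mu^R)\le m\sum_{j=1}^m\mathbb E_{q\sim\mu_j}d^2(P^q,R^q).
$$

*Proof.* In hybrid $j$, draw the first $j$ labels from $R$ and the others from $P$. Hybrids $j-1$ and $j$ differ only in the conditional law of the $j$-th observation. The squared distance between their transcript laws is therefore $\mathbb E_{q\sim\mu_j}d^2(P^q,R^q)$. Apply the triangle inequality and Cauchy–Schwarz. ∎

**Lemma B.2.** *For every label distribution $R$, there is a distribution $p$ on $Q$ such that, for every label distribution $P$ and every expert $e$,*
$$
P(a_e)-\mathbb E_{q\sim p}P(q)\le3\delta_e+\gamma_e\,\mathbb E_{q\sim p}d^2(P^q,R^q).
$$

*Proof.* Simulate each modified probe under $R$. In the notation of Lemma B.1, with a subscript for the level, put
$$
\lambda_k=\frac12\mu_k^R+\frac1{2m_k}\sum_{j=1}^{m_k}\mu_{k,j},\qquad\lambda=\sum_k\pi_k\lambda_k.
$$
Let $\theta=\max_{q\in Q}R(q)$. Give each $q\in Q$ the mass
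$$
\frac{\epsilon\,\lambda(q)}{\epsilon+\theta-R(q)}\le\lambda(q),
$$
and put the remaining mass on a maximizer of $R$ in $Q$. This defines $p$, and
$$
\theta-\mathbb E_pR(q)\le\epsilon.\tag{3}
$$

Fix $P$ and $e$, and let $I=\mathbb E_pd^2(P^q,R^q)$. By (2),
$$
\mathbb E_p\big(R(q)-P(q)\big)\le2\sqrt I\le\epsilon+I/\epsilon.\tag{4}
$$
Let $k=k(e)$, $a=a_e$, and $c=c_k/2$, and drop the subscript $k$ from $m,\pi,\delta,\mu$. Put $\rho=P(a)$ and $\Delta=\rho-\theta$. It remains to bound $\Delta$.

Suppose $\Delta>\delta$. Then $\epsilon+\theta<\rho$, so for all $q\in Q$,
$$
p(q)\ge\frac{\epsilon\pi\lambda_k(q)}{\rho-R(q)}\ge\frac{\epsilon\pi\lambda_k(q)}{\rho}.\tag{5}
$$
Under $P$, all $m$ labels equal $a$ with probability $\rho^m$. Hence $\mu^P(a)\ge c\rho^m$.

*Case 1: $\mu^R(a)\ge c\rho^m/4$.* Then $\lambda_k(a)\ge c\rho^m/8$. By (2), (5), and $\rho\ge\rho-R(a)\ge\Delta$,
$$
I\ge p(a)\frac{(\rho-R(a))^2}{4\rho}\ge\frac{\epsilon\pi c\,\rho^{m-1}\Delta}{32}\ge\frac{\epsilon\pi c\,\Delta^m}{32}.
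$$

*Case 2: $\mu^R(a)<c\rho^m/4$.* Then $d^2(\mu^P,\mu^R)\ge c\rho^m/4$. By (5), Lemma B.1, and $\Delta\le\rho\le1$,
$$
I\ge\frac{\epsilon\pi}{2m\rho}\cdot\frac{c\rho^m}{4m}\ge\frac{\epsilon\pi c\,\Delta^m}{8m^2}.
$$

In both cases $\Delta^m\ge\delta^{m-1}\Delta$. So, whether or not $\Delta>\delta$,
$$
\Delta\le\delta+\frac{32m^2}{\pi c\,\epsilon\delta^{m-1}}\,I.
$$
Add (3) and (4), and use $\epsilon\le\delta$ and $c=c_k/2$. ∎

### B.3 Proof of Lemma 3.4

Choose $\kappa\in(0,1)$ with $-\ln(1-\kappa)\max_e\gamma_e\le1/T$, and let $w$ be any positive probability vector on $E$. We claim that there are a distribution $p$ on $Q$ and positive probability vectors $g(\cdot\mid q,o)$ on $E$ such that, for all $e\in E$ and $y\in\mathcal Y$,
$$
F_{e,y}:=\mathbb I[a_e=y]-p(y)-3\delta_e-\gamma_e\,\mathbb E\ln\frac{g(e\mid q,o)}{w(e)}\le\frac1T.\tag{6}
$$
Here $q\sim p$, and $o$ is the merged observation when the label is $y$.

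Use the variables $p$ and $G(e,q,o)=p(q)g(e\mid q,o)$, subject to
$$
\sum_eG(e,q,o)=p(q),\qquad G(e,q,o)\ge\kappa w(e)p(q).
$$
They range over a compact convex set. Each $F_{e,y}$ is an affine function plus a nonnegative combination of the terms $p(q)\ln\big(w(e)p(q)/G(e,q,o)\big)$, read as zero when $p(q)=0$. These terms are jointly convex, and the constraints make them bounded and continuous.

Sion's minimax theorem allows the minimum and supremum of a continuous convex–concave function on convex sets to be exchanged when the minimizing set is compact. It therefore suffices to achieve $\mathbb E_\nu F_{e,y}\le1/T$ for each finitely supported distribution $\nu$ on $E\times\mathcal Y$.

Given $\nu$, let $P_e$ be the conditional law of $y$ given $e$, omitting experts with $\nu(e)=0$. Define
$$
Z=\sum_e\nu(e)\gamma_e,\qquad v(e)=\frac{\nu(e)\gamma_e}{Z},\qquad R=\sum_ev(e)P_e.
$$
Take $p$ from Lemma B.2 for this $R$, and set
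$$
g(e\mid q,o)=(1-\kappa)\frac{v(e)P_e^q(o)}{R^q(o)}+\kappa w(e),
$$
with $g=w$ when $R^q(o)=0$. Then
$$
\mathbb E\Big[\gamma_e\ln\frac{g(e\mid q,o)}{w(e)}\Big]\ge Z\ln(1-\kappa)+Z\,\mathrm{KL}(v\|w)+\sum_e\nu(e)\gamma_e\,\mathbb E_p\mathrm{KL}(P_e^q\|R^q),
$$
where the expectation on the left also averages over $(e,y)\sim\nu$. The first term on the right is at least $-1/T$, and the second is nonnegative. By $\mathrm{KL}\ge d^2$ and Lemma B.2, the third is at least
$$
\sum_e\nu(e)\big(P_e(a_e)-\mathbb E_pP_e(q)-3\delta_e\big).
$$
Hence $\mathbb E_\nu F_{e,y}\le1/T$, which proves (6).

The learner starts with $w_1=w$. In round $t$, it solves (6) for the current instance, advice, and weights $w_t$. It predicts $q_t\sim p$ and sets $w_{t+1}=g(\cdot\mid q_t,o_t)$. By (6), its conditional expected regret against $e$ in this round is at most
$$
3\delta_e+\gamma_e\,\mathbb E\Big[\ln\frac{w_{t+1}(e)}{w_t(e)}\,\Big|\,\text{past}\Big]+\frac1T.
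$$
The logarithms telescope and the final weight is at most one. This proves the lemma. ∎

## C Examples

### C.1 Bounded feedback

*Proof of Proposition 1.4.* If $|\mathcal H(x)|\le K$ for all $x$, guessing uniformly in $\mathcal H(x_1)$ is a $1/K$-successful 1-probe. Finite depth implies finite i.i.d. depth.

Now suppose an $m$-probe is $c$-successful on the constant sequence at $x$. Once its coins are fixed, at most $(2s)^m$ output labels are possible, over all true labels. Summing its success probabilities over $\mathcal H(x)$ gives $c|\mathcal H(x)|\le(2s)^m$. This proves the equivalences, and Theorems 1.1 and 1.3 give the statement about learnability.

For the converse, let the hint be $\psi(q,y)$, and fix a label $y_0$. By unboundedness, for each $n$ there are $q_n$ and $y_{n,1},\dots,y_{n,n}$ such that these labels and $y_0$ produce $n+1$ distinct hints under $q_n$. Let the instances be the finite sets $S\subset\mathbb R$. For $r\in\mathbb R$, put $h_r(S)=y_{|S|,i}$ if $r$ is the $i$-th element of $S$, and $h_r(S)=y_0$ otherwise.

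Any label other than $y_0$ identifies $r$, so the Littlestone dimension is one. Predicting $q_{|S|}$ reveals the label, so the depth is one. However, every countable cover has an infinite piece, and every infinite subclass has an infinite effective label space. The class is therefore learnable under $\psi$ in both models, and under bandit feedback in neither. ∎

### C.2 Matching lower bounds

*Proof of Theorem 1.5.*

**The class.** Instances are finite subsets $S$ of the disjoint union $\bigcup_m\mathbb R^m$. The labels are $\star$ and the pairs $(a,\tau)$ with $a\in\bigcup_m\mathbb N_0^m$ and $\tau\in\mathbb N_0$. We call $\tau$ the *tag*.

For $r\in\mathbb R^m$, put $h_r(S)=\star$ if $r\notin S$. Otherwise put $h_r(S)=(a,0)$, where $a_j$ is the rank of $r_j$, counted from zero, in
$$
\{s_j:s\in S\cap\mathbb R^m,\ s_{<j}=r_{<j}\}.
$$
Thus $S$, $r_{<j}$, and $a_j$ determine $r_j$. Let $\mathcal T_m=\{h_r:r\in\mathbb R^m\}$. A label other than $\star$ identifies the hypothesis, so $\mathcal T$ has Littlestone dimension one.

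**The feedback.** The label $\star$ produces the hint $\star$. A label $(a,\tau)$ with $a\in\mathbb N_0^m$ produces $(j,a_j)$ for a uniform $j\in[m]$.

An $m$-probe for $\mathcal T_m$ works as follows. If some hint is $\star$, it knows that round's label. Otherwise, with probability $m^{-m}$, the indices arrive in the order $1,\dots,m$, and it recovers $r_1,\dots,r_m$ in turn. So the depth is at most $m$.

**Trees survive countable covers.** A *$b$-tree* in $\mathbb R$ is a set of size $b$. A $b$-tree in $\mathbb R^m$ is a set $\bigcup_{s\in I}\{s\}\times F_s$, where $|I|=b$ and each $F_s$ is a $b$-tree in $\mathbb R^{m-1}$.

Every countable cover of $\mathbb R^m$ has a member containing an $\aleph_0$-tree. For $m=1$, this follows from uncountability. For the induction step, choose for each first coordinate $s$ a member whose section at $s$ contains such a tree. Infinitely many $s$ choose the same member.

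An $\aleph_0$-tree contains, for each finite $b$, a $b$-tree avoiding any prescribed point. On a $b$-tree $S$, the hypotheses $h_r$ with $r\in S$ take exactly the labels $(v,0)$, for $v\in\mathbb Z_b^m=\{0,\dots,b-1\}^m$.

**Noise that hides the hints.** Fix $b\ge4$ and a $b$-tree $S$, and present $S$ in every round. Let $\theta=1/(2b+1)$, and let $W\ge1/\theta$ be an integer. For $v\in\mathbb Z_b^m$, define the label distribution $P_v$ as follows.

- With probability $\theta$, output $\star$.
- Otherwise draw $s$ uniformly from $\mathbb Z_b$. If $s=0$, output $(v,0)$. If $s\ne0$, output $(v+s\mathbf 1\bmod b,\tau)$ with $\tau$ uniform in $\{1,\dots,W\}$.

Then $P_v((v,0))=2\theta$, and every other label has probability at most $\theta$. Define $P_\varnothing$ in the same way with $v=0$, except that a uniform positive tag is used also when $s=0$.

Under all these distributions the hint has the same law: it is $\star$ with probability $\theta$, and otherwise uniform on $[m]\times\mathbb Z_b$.

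Consider an *ideal run* of $T$ rounds, in which the learner receives such hints and is told that it is correct only when its prediction and the hint are both $\star$. The law of this run depends on neither $v$ nor $W$. Let $n_v$ be its expected number of predictions $(v,0)$, and let $\bar n=\sum_vn_v\le T$.

Couple the ideal run with a real run on i.i.d. labels, using the same hints and coins. They agree until the ideal prediction equals a true label other than $\star$. Each ideal prediction is independent of the current label. Hence
$$
\Pr_{P_v}[\text{the runs differ}]\le2\theta n_v+T/W,\qquad\Pr_{P_\varnothing}[\text{the runs differ}]\le T/W.\tag{7}
$$

**The online bounds.** Suppose that
$$
b^m\ge8\theta\bar n.\tag{8}
$$
Choose $v$ with $n_v\le\bar n/b^m$. Then $n_v\le T/4$ and $2\theta n_v\le1/4$. By (7), the real run under $P_v$ predicts $(v,0)$ at most $T/2+T^2/W$ times in expectation. Every other prediction costs at least $\theta$ in expected regret against the corresponding hypothesis. Worst-case regret dominates regret on random sequences, so letting $W\to\infty$ gives
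$$
\mathrm{Reg}(h_r,T)\ge\frac{\theta T}{2}\ge\frac{T}{6b}\qquad\text{for some }r\in S.\tag{9}
$$

For part 1, take $b(T)=\max\{4,\lceil(4T)^{1/(m+1)}\rceil\}$. Then (8) follows from $\bar n\le T$.

For part 2, suppose $\mathrm{Reg}(h_0,T)\le C_0T^\alpha$, and use trees avoiding the index of $h_0$, so that $h_0(S)=\star$. Under $P_\varnothing$, every prediction has nonnegative expected regret against $h_0$, and each prediction $(v,0)$ costs $\theta$. By (7), letting $W\to\infty$ gives $\theta\bar n\le C_0T^\alpha$. Thus (8) holds for $b(T)=\max\{4,\lceil(8C_0T^\alpha)^{1/m}\rceil\}$.

In either case, suppose every $h\in\mathcal T_m$ had regret $o(T/b(T))$. Then the sets
$$
C_i=\Big\{r:\mathrm{Reg}(h_r,T)<\frac{T}{6b(T)}\text{ for all }T\ge i\Big\}
$$
would cover $\mathbb R^m$. Some $C_i$ would contain a suitable $b(i)$-tree, contradicting (9) at $T=i$. This proves parts 1 and 2.

**The PAC bound.** Take $T=n$ and $b=b(n)$ as in part 1. Let $z_v$ be the probability that the ideal run outputs a predictor with $\hat f(S)=(v,0)$. Since $\sum_vz_v\le1$, some $v$ satisfies
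$$
z_v+2\theta n_v\le\frac{1+2\theta n}{b^m}\le\frac12.
$$
By (7), the real run under $P_v$ has $\hat f(S)\ne(v,0)$ with probability at least $1/2-n/W$. Letting $W\to\infty$, every $b$-tree contains an $r$ for which the worst-case expected excess error against $h_r$ is at least $1/(6b)$. The same covering argument proves part 3. ∎
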